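# Darling–Erdős theorems for a change in the mean with barely more than one moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csörgő and Hu obtained a Gumbel limit for the maximum, over all split points, of the unpooled two-sample $t$-statistic. Their observations are i.i.d. and belong to a subclass of the domain of attraction of the normal law. We ask how heavy the tails can be. For every function $\omega(x)\to\infty$ we construct a symmetric law for which the same limit holds, with the same constants, although $P(|X|>x)\ge x^{-1}(\log x)^{-\omega(x)\log\log\log x}$ for all large $x$. This cannot be improved among symmetric laws, nor among laws satisfying a weaker balance condition that covers the cases of Csörgő and Hu. For such laws the limit forces $P(|X|>x)=O(x^{-1}(\log x)^{-C\log\log\log x})$ for every $C$. For arbitrary laws it forces all moments of order less than one to be finite. The sharp statements come from a necessary and sufficient condition for the limit in the balanced case, which also shows that atoms away from the mean must be excluded from the earlier theorems.

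## 1 Introduction and main results

Consider testing for one change in the mean, at an unknown time, in a sequence of independent observations. We work under the null hypothesis that $X,X_1,X_2,\dots$ are i.i.d. and non-degenerate, and we make no standing moment assumption. Let $S_k=X_1+\dots+X_k$. For $2\le k\le n-2$ put

$$
D_k=\frac{\sum_{i\le k}(X_i-S_k/k)^2}{k(k-1)},\qquad
D_k'=\frac{\sum_{k<i\le n}\big(X_i-(S_n-S_k)/(n-k)\big)^2}{(n-k)(n-k-1)},
$$

$$
T_{k,n}=\frac{S_k/k-(S_n-S_k)/(n-k)}{\sqrt{D_k+D_k'}},\qquad M_n=\max_{2\le k\le n-2}T_{k,n}. \tag{1.1}
$$

We set $T_{k,n}=0$ if its denominator vanishes. The probability that this happens for some $k$ tends to zero. Write $Lx=\log(x\vee e)$, $L_2x=LLx$, $L_3x=LLLx$, and

$$
a(n)=(2L_2n)^{1/2},\qquad b(n)=2L_2n+\tfrac12L_3n-\tfrac12\log\pi .
$$

Our subject is the Darling–Erdős type relation

$$
\lim_{n\to\infty}P\big(a(n)M_n\le t+b(n)\big)=\exp(-e^{-t}),\qquad t\in\mathbb R. \tag{1.2}
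$$

Csörgő and Hu (2013) state (1.2) under either of two assumptions. The first is $EX^2L_2|X|<\infty$. The second is that the mean $\mu$ exists and that $l(x)=E(X-\mu)^2I(|X-\mu|\le x)$ has, for large $x$, the form

$$
l(x)=\exp\Big\{c+\int_{x_0}^x\frac{\varepsilon(z)}{z}\,dz\Big\} \tag{1.3}
$$

with $\varepsilon(z)\le C_0/\log z$. Both assumptions place $X$ in the domain of attraction of the normal law (DAN), so that all moments of order less than two are finite.

The related Gumbel limits also stay within DAN. For standardized sums, Einmahl (1989) found the exact moment condition in the theorem of Darling and Erdős (1956); see also Dierickx and Einmahl (2016). The pooled change-point statistic is treated in Csörgő and Horváth (1997). One-sample self-normalized sums were studied by Csörgő, Szyszkowicz and Wang (2003) and by Wang (2004); see the survey of Shao and Wang (2013). For heavier tails, Aue, Berkes and Horváth (2008) study CUSUM processes in stable domains of attraction, and Li, Chen, Wang and Yu (2023) obtain testing rates with other statistics. We know of no earlier publication that establishes (1.2) outside DAN, or that derives a tail bound from (1.2).

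Our first result shows that (1.2) survives almost down to the first moment.

**Theorem 1.1.** *For every function $\omega(x)\to\infty$ there is a scale mixture of centered normal laws for which (1.2) holds and*

$$
P(|X|>x)\ge x^{-1}(\log x)^{-\omega(x)L_3x}\quad\text{for all large }x .
$$

With $\omega=L_3$, for instance, $E|X|^p=\infty$ for every $p>1$.

For the converse, fix $\mu\in\mathbb R$ and let $Q(x)=E\{((X-\mu)/x)^2\wedge1\}$. We call $X$ *balanced about* $\mu$ if

$$
E\tanh\frac{X-\mu}{x}=o\Big(\frac{Q(x)}{L_2x}\Big),\qquad x\to\infty. \tag{1.4}
$$

Every law symmetric about $\mu$ is balanced. By Corollary 1.1 below, so is every law considered by Csörgő and Hu.

**Theorem 1.2.** *Suppose that (1.2) holds.*

*(a) If $X$ is balanced about some $\mu$, then for every $C>0$,*

$$
P(|X|>x)=O\big(x^{-1}(\log x)^{-CL_3x}\big).
$$

*(b) Whether or not $X$ is balanced, $E|X|^p<\infty$ for all $0<p<1$.*

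Theorems 1.1 and 1.2(a) match. For a balanced law, (1.2) forces $-\log\{xP(|X|>x)\}/(L_2x\,L_3x)$ to tend to infinity, and it may do so arbitrarily slowly. In particular, (1.2) implies that a balanced law has a mean.

Both statements follow from a criterion. The function $Q$ is continuous, eventually strictly decreasing, and tends to zero. For large $y$, say $y\ge y_0$, define $B(y)$ by $yQ(B(y))=1$, and put $B(y)=B(y_0)$ for $y<y_0$. Let

$$
\Delta(x)=\frac{E\{((X-\mu)/x)^4\wedge1\}}{Q(x)},\qquad \delta(y)=\Delta(B(y)),\qquad \rho(y)=\frac{B(y)}y .
$$

Here $\delta(y)$ measures how far a sum of $y$ observations is from being normal, and $\rho(y)$ plays the role of the standard error of their mean.

**Theorem 1.3.** *Let $X$ be balanced about $\mu$. Then (1.2) holds if and only if $P(X=z)=0$ for all $z\neq\mu$ and, as $n\to\infty$,*

$$
(L_2n)\Big(\delta(n^s)+\frac{\rho(n)}{\rho(n^s)}\Big)\to0\quad\text{in Lebesgue measure on }0<s<1. \tag{1.5}
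$$

The first term in (1.5) asks for normality at most sample sizes only, counted on a logarithmic scale. This is what allows us to leave DAN. The second term asks that the longer subsample contribute negligibly to the denominator of $T_{k,n}$. It is special to the two-sample problem, and it produces the bound in Theorem 1.2(a).

**Corollary 1.1.** *Let $EX=\mu$. Suppose that $EX^2L_2|X|<\infty$, or that (1.3) holds with $\varepsilon(z)=o(1/L_2z)$. Then $X$ is balanced about $\mu$, and (1.2) holds if and only if $X$ has no atom outside $\{\mu\}$. If instead $X$ is symmetric and (1.3) holds with $\varepsilon(z)\sim c_0/L_2z$ for some $c_0>0$, then (1.2) fails.*

**Remark 1.** The condition on atoms is missing from Theorems 1.1 and 1.2 of Csörgő and Hu (2013). If $P(X=\pm1)=1/2$, then $X_1=X_2=1$ with probability $1/4$. On this event $T_{2,n}$ is of order $\sqrt n$, so (1.2) is false. A little trimming removes the problem. If $X$ is balanced and (1.5) holds, our proof gives the Gumbel limit for the maximum over $h_n\le k\le n-h_n$ whenever $h_n\to\infty$ and $h_n\le\log n$, with or without atoms.

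**Remark 2.** Conditions imposed only in logarithmic density are familiar from almost sure central limit theory; see Berkes and Dehling (1993) and Berkes (1995). Our proofs replace strong approximation by mixtures of likelihood ratios and a change of measure, in the tradition of Robbins and Siegmund (1970) and Lai and Siegmund (1977). Lemma 2.1 adapts the relation between sample maxima and truncated means in O'Brien (1980).

**Question 1.** Can (1.2) hold for an unbalanced law with $E|X|=\infty$? For unbalanced laws we prove only Theorem 1.2(b).

## 2 Proofs of Theorems 1.1–1.3 and Corollary 1.1

Since $T_{k,n}$ is invariant under shifts, we take $\mu=0$. The letters $c,C$ denote positive constants that may change from line to line, and "w.h.p." means with probability tending to one. Write

$$
a=a(n),\quad u(t)=\frac{t+b(n)}{a},\quad V_k^2=\sum_{i\le k}X_i^2,\quad \xi_k=\frac{S_k}{V_k},\quad m(x)=E\tanh\frac Xx,
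$$

with $0/0=0$. For fixed $t$ we have

$$
u(t)-a\to0,\qquad h:=\sqrt{2\pi}\,e^{u(t)^2/2}/a\sim e^t\log n .
$$

Since $Q(x)$ is non-increasing and $x^2Q(x)$ is non-decreasing,

$$
Q(x)\le Q(x/v)\le v^2Q(x)\quad(v\ge1),\qquad B(y)\ge c\sqrt y\quad(y\ge y_0). \tag{2.1}
$$

The function $Q$ is locally Lipschitz. With $y=1/Q(x)$, differentiation gives, almost everywhere,

$$
\frac{d\log y}{d\log x}=2\Big(1-\frac{P(|X|>x)}{Q(x)}\Big)\in[\,2-2\Delta(x),\,2\,]. \tag{2.2}
$$

Markov's inequality, applied to $\sum_{i\le k}\{(X_i/x)^2\wedge1\}$ and to $\exp(-V_k^2/x^2)$, gives

$$
P(V_k>x)\le kQ(x),\qquad P(V_k\le vx)\le\exp\{v^2-kQ(x)/2\}. \tag{2.3}
$$

The first two lemmas do not use (1.4).

**Lemma 2.1.** *If $M_n\to\infty$ in probability, then $P(|X|>x)\le Q(x)\le x^{-1+o(1)}$ as $x\to\infty$.*

**Proof.** We may assume that $X$ is unbounded. Put $U(x)=E(|X|\wedge x)$ and $n=\lceil1/P(|X|>x)\rceil$, and let $x\to\infty$. Let $\mathcal A$ be the event that exactly one $j\le n$ has $|X_j|>x$, and that the neighbours of $X_j$ in the sample are at most $x/2$ in absolute value. Then $P(\mathcal A)\to e^{-1}$.

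For every split, the subsample containing $X_j$ also contains one of its neighbours. On $\mathcal A$, its centered sum of squares is therefore at least $X_j^2/8$. So all denominators in (1.1) are at least $|X_j|/(3n)$.

Let $A_k=\sum_{i\le k}|X_i|$. Given the unordered sample, $(A_k/k)_{k\le n}$ is a non-negative reverse martingale with mean $A_n/n$. The same holds for the reversed sample. By the maximal inequality, the numerators in (1.1) are uniformly $O_P(A_n/n)$. On $\mathcal A$,

$$
A_n\le|X_j|+\sum_{i\le n}(|X_i|\wedge x)=|X_j|+O_P(nU(x)).
$$

Hence $M_nI_{\mathcal A}=O_P(1+nU(x)/x)$, and the hypothesis forces $nU(x)/x\to\infty$. This says that $xP(|X|>x)/U(x)\to0$. As $U'(x)=P(|X|>x)$ a.e., we get $U(x)=x^{o(1)}$. Finally, $Q(x)\le U(x)/x$. $\square$

**Lemma 2.2.** *Suppose that*

$$
\operatorname{Leb}\{s\in(0,1):\rho(n^s)<\rho(n)L_2n\}\to0. \tag{2.4}
$$

*Then $(L_2n)\rho(n)/\rho(n^s)\to0$ in measure on $(0,1)$, and $xQ(x)=O((\log x)^{-CL_3x})$ for every $C>0$.*

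**Proof.** Fix $\alpha\in(0,1)$. For large $n$ choose $s\in(\alpha,(1+\alpha)/2)$ outside the set in (2.4), and put $n'=\lceil n^s\rceil$. Since $B$ is monotone, $\rho(n')\ge\rho(n^s)/2$. Thus

$$
n^\alpha\le n'<n,\qquad \rho(n)\le2\rho(n')/L_2n. \tag{2.5}
$$

Now apply (2.4) at $n'$. For all $s<\alpha$ outside a set of measure $o(1)$,

$$
\rho(n^s)\ge\rho(n')L_2n'\ge\tfrac12\rho(n)\,L_2n\,L_2n' .
$$

As $\alpha$ is arbitrary, the first assertion follows.

For the second, let $f(y)=C\,L_2y\,L_3y$ and $\alpha=e^{-1/(2C)}$. Then $L_2n-L_2n'\le1/(2C)$, so $f(n)-f(n')\le(1+L_3n)/2$. By (2.5), for large $n$,

$$
\rho(n)e^{f(n)}\le2e^{1/2}(L_2n)^{-1/2}\rho(n')e^{f(n')}\le\rho(n')e^{f(n')} .
$$

By induction, $\rho(n)e^{f(n)}$ is bounded. Since $\rho(y)\le2\rho(\lceil y\rceil)$, we obtain $\rho(y)=O(e^{-f(y)})$ for real $y$. Take $y=1/Q(x)$. Then $xQ(x)=\rho(y)\to0$, so eventually $y\ge x$, and $xQ(x)=O(e^{-f(x)})$. $\square$

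**In Lemmas 2.3–2.6 we assume (1.4) and**

$$
\log B(y)=O(\log y). \tag{2.6}
$$

By Lemmas 2.1 and 2.2, each of (1.2) and (1.5) implies (2.6).

Put $K=\lceil\exp\{(\log n)^{1/10000}\}\rceil$ and $\kappa=e^{-50}/2$. Define the events and random intervals

$$
G_k=\{V_k>0,\ \kappa a^2\le kQ(V_k/a)\le8a^2\},\qquad I_k=\{x>0:|V_k/x-a|\le\sqrt a\}.
$$

**Lemma 2.3.** *(i) We have $\max_{n/2\le k\le n}|\xi_k|=O_P(1)$. Almost surely, $|\xi_k|\le31a(k)$ for all large $k$.*

*(ii) W.h.p., $G_k$ holds for every $k\in[K,n]$ with $\xi_k\ge a/2$.*

**Proof.** Take $x$ so large that $|m(x)|\le Q(x)$, and let $Z_i=X_i/x$. For $A>0$ and $|z|\le1$ we have $e^{Az}\le1+Az+(e^A-1-A)z^2$. Therefore $Ee^{AY}\le1+e^AQ(x)$ when $Y$ is any of $\tanh Z_1$, $-\tanh Z_1$ and $Z_1^2\wedge1$.

Also $|z-\tanh z|\le|z|(|z|\wedge1)$, so the Cauchy–Schwarz inequality gives

$$
|S_k|\le x\Big|\sum_{i\le k}\tanh Z_i\Big|+V_k\Big(\sum_{i\le k}(Z_i^2\wedge1)\Big)^{1/2}.
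$$

The exponential maximal inequality now yields, for $d>0$,

$$
P\big(|S_k|>dx+\sqrt d\,V_k\text{ for some }k\le2N\big)\le3\exp\{2e^ANQ(x)-Ad\}. \tag{2.7}
$$

Choose $NQ(x)=4v^2$, $A=1$ and $d=25v^2$. Together with (2.3), this shows that

$$
P\Big(\max_{N\le k\le2N}|\xi_k|>30v\Big)\le4e^{-v^2}
$$

whenever $N/v^2$ is large. This gives the first claim in (i). The second follows from the Borel–Cantelli lemma, with $N=2^j$ and $v^2=2\log j$.

For (ii), let $N\in[K/2,n]$ be a power of two, and let $N\le k<2N$. First choose $NQ(x)=4a^2$. By (2.3), $V_N>ax$ except with probability $e^{-a^2}$, and then $kQ(V_k/a)\le8a^2$.

Next choose $NQ(x)=\kappa a^2$, $A=50$ and $d=a^2/25$ in (2.7). Except with probability $3e^{-a^2}$, the inequality $V_k\ge ax$ implies $\xi_k\le a/25+a/5<a/2$. Thus $\xi_k\ge a/2$ implies $V_k/a<x$, and hence $kQ(V_k/a)\ge\kappa a^2$.

There are $O(\log n)$ values of $N$, and $e^{-a^2}=(\log n)^{-2}$. $\square$

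Let $H_n=[B(\sqrt K),B(n)]$. By (2.1), $L_2x\ge ca^2$ on $H_n$, so $m(x)=o(Q(x)/a^2)$ uniformly there. Using (2.1) again, we see that if $n$ is large, $K\le k\le n$, $G_k$ holds and $x\in I_k$, then

$$
\tfrac12\kappa a^2\le kQ(x)\le9a^2,\qquad x\in H_n,\qquad(1+m(x))^k=1+o(1). \tag{2.8}
$$

The last estimate is uniform.

Let $\gamma>0$ be the absolute constant obtained in the next proof, and define

$$
\nu_n(J)=\frac2{\log n}\int_{J\cap H_n}e^{-\gamma a^2\Delta(x)}\,\frac{dx}x .
$$

By (2.6), the set $\{\Delta>1/a\}$ contributes $O(e^{-\gamma a})$ to this integral. On its complement, (2.2) shows that the substitution $x=B(n^s)$ turns $2\,dx/(x\log n)$ into $(1+O(1/a))\,ds$. Hence, uniformly in Borel sets $J$,

$$
\nu_n(J)=\int_0^1I\{B(n^s)\in J\}\,e^{-\gamma a^2\delta(n^s)}\,ds+o(1). \tag{2.9}
$$

**Lemma 2.4.** *For fixed $t$, uniformly in open or closed sets $J\subset(0,\infty)$,*

$$
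P\big(\xi_k\ge u(t)\text{ and }I_k\subset J\text{ for some }k\in[K,n]\big)\le\tfrac12e^{-t}\nu_n(J)+o(1).
$$

**Proof.** Write $u=u(t)$. Under $P_x$, let the observations be i.i.d. with density $z\mapsto(1+\tanh(z/x))/(1+m(x))$ relative to the law of $X$. Put

$$
\psi(z)=z^2/2-\log\cosh z,\qquad\Psi_k(x)=\sum_{i\le k}\psi(X_i/x).
$$

The function $\psi$ is even, increases with $|z|$, and is bounded above and below by constant multiples of $z^4\wedge z^2$. The likelihood ratio of the first $k$ observations is

$$
\Lambda_k(x)=(1+m(x))^{-k}\exp\{S_k/x-V_k^2/(2x^2)+\Psi_k(x)\}.
$$

Set $\bar\Lambda_k=\int_{I_k}\Lambda_k(x)\,dx/x$.

Let $\sigma$ be a stopping time. Let $\mathcal A$ be an event determined at time $\sigma$, on which $K\le\sigma\le n$, $\xi_\sigma\ge u$ and $G_\sigma$ hold. On $\{\sigma=k\}$, insert the identity $1=\int_{I_k}(\Lambda_k(x)/\bar\Lambda_k)\,dx/x$. Tonelli's theorem gives

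$$
P(\mathcal A)=\frac1h\int_0^\infty\chi(x)\,\frac{dx}x,\qquad
\chi(x)=E_x\Big[\frac h{\bar\Lambda_\sigma};\ \mathcal A,\ x\in I_\sigma\Big]. \tag{2.10}
$$

By (2.8), $\chi$ vanishes outside $H_n$, and on $\mathcal A$,

$$
\bar\Lambda_\sigma=(1+o(1))\int_{a-\sqrt a}^{a+\sqrt a}\exp\{w\xi_\sigma-w^2/2+\Psi_\sigma(V_\sigma/w)\}\,\frac{dw}w. \tag{2.11}
$$

With $\xi_\sigma$ replaced by $u$ and $\Psi_\sigma$ by zero, this integral is asymptotic to $h$. If $x\in I_\sigma$, then $I_\sigma\subset[x/2,2x]$. Consequently,

$$
h/\bar\Lambda_\sigma\le(1+o(1))\,e^{-\Psi_\sigma(2x)}\quad\text{on }\mathcal A\cap\{x\in I_\sigma\}. \tag{2.12}
$$

We next bound the expectation of the right side. Let $Z=X/x$ and

$$
\Delta^*(x)=E\{(1+\tanh Z)(Z^4\wedge1)\}/Q(x)\le2 .
$$

Treating $|z|\le1$ and $|z|>1$ separately, we find an absolute $c_1>0$ such that

$$
e^{\theta z^2-\psi(z/2)}-1\le2\theta(z^2\wedge1)-c_1(z^4\wedge1),\qquad0\le\theta\le c_1 .
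$$

Multiply by $1+\tanh z$ and integrate. With $\theta=c_1\Delta^*(x)/4$, it follows that $\exp\{\theta V_k^2/x^2-\Psi_k(2x)\}$ is a $P_x$-supermartingale. As $V_\sigma^2/x^2\ge a^2/2$ when $x\in I_\sigma$, optional stopping and (2.12) give

$$
\chi(x)\le(1+o(1))\exp\{-c_1a^2\Delta^*(x)/8\}.
$$

To compare $\Delta^*$ with $\Delta$, put $\varphi(z)=5\tanh z-4\tanh2z+\tanh3z$. Then $\varphi(z)=O(|z|^5\wedge1)$ and $\varphi(-\infty)=-2$. So, for an absolute constant $C$ and all $z$,

$$
z^4\wedge1\le C(1+\tanh z)(z^4\wedge1)-\varphi(z).
$$

By (1.4) and (2.1), $E\varphi(Z)=o(Q(x)/a^2)$ uniformly on $H_n$. Hence $\Delta\le C\Delta^*+o(a^{-2})$ there. With $\gamma=c_1/(8C)$ we conclude that

$$
\chi(x)\le(1+o(1))\,e^{-\gamma a^2\Delta(x)}I\{x\in H_n\}, \tag{2.13}
$$

uniformly in $x$, $\sigma$ and $\mathcal A$.

Finally, let $\sigma$ be the first $k\ge K$ at which $\xi_k\ge u$, $I_k\subset J$ and $G_k$ all hold, and let $\mathcal A=\{\sigma\le n\}$. Then $\chi$ vanishes outside $J$. The lemma follows from (2.10), (2.13) and Lemma 2.3(ii). $\square$

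**Lemma 2.5.** *If $a^2\delta(n^s)\to0$ in measure on $(0,1)$, then for $0<\alpha<1$ and $t\in\mathbb R$,*

$$
P\Big(\max_{K\le k\le n^\alpha}\xi_k\ge u(t)\Big)\to1-\exp(-\alpha e^{-t}/2).
$$

**Proof.** Let $u=u(t)$, $\sigma=\min\{k\ge K:\xi_k\ge u\}$ and $F_n(\alpha)=P(\sigma\le n^\alpha)$. Apply (2.10) to $\mathcal A=\{\sigma\le n^\alpha\}\cap G_\sigma$. By (2.8), $\chi(B(n^s))=0$ for $s\ge\alpha$. Lemma 2.3(ii), the bound (2.13) and the substitution used for (2.9) give

$$
F_n(\alpha)=\tfrac12e^{-t}\int_0^\alpha\chi(B(n^s))\,ds+o(1).
$$

Every subsequence has a further subsequence along which $a^2\delta(n^s)\to0$ for almost every $s$, and $F_n$ converges to a monotone function $F$ at its continuity points. We claim that along such a subsequence,

$$
\chi(B(n^s))\to1-F(s)\quad\text{for almost every }s\in(0,\alpha). \tag{2.14}
$$

Bounded convergence then gives $F(\alpha)=\frac12e^{-t}\int_0^\alpha(1-F(s))\,ds$ at continuity points. The only solution is the asserted limit, so it remains to prove (2.14).

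Fix a continuity point $s\in(0,\alpha)$ at which $a^2\delta(n^s)\to0$. Put

$$
y=n^s,\quad x=B(y),\quad Z_i=X_i/x,\quad w_k=V_k/x,\quad k_0=\lfloor y/\sqrt a\rfloor,\quad k_1=\lfloor2a^2y\rfloor .
$$

For large $n$ we have $K\le k_0<k_1\le n^\alpha$. Since $1\le E\Lambda_{k_0}(x)^2\le(1+2/y)^{k_0}\to1$, the laws of $(X_1,\dots,X_{k_0})$ under $P$ and $P_x$ merge in total variation. Therefore

$$
P_x(\sigma>k_0)\to1-F(s). \tag{2.15}
$$

In the rest of this proof, $o_P$, $O_P$ and "w.h.p." refer to $P_x$. We have $E_x(Z_1^4\wedge1)\le3\delta(y)/y=o(1/(a^2y))$, so

$$
\sum_{i\le k_1}Z_i^4=o_P(1). \tag{2.16}
$$

Let $\bar z=zI(|z|\le1)$. Both of the functions

$$
(1+\tanh z)\bar z-\tanh z-(z^2\wedge1),\qquad(1+\tanh z)\bar z^2-(z^2\wedge1)
$$

are $O(|z|^3\wedge1)$. By Cauchy–Schwarz, $E(|Z_1|^3\wedge1)\le\sqrt{\delta(y)}/y=o(1/(ay))$. Since also $m(x)=o(1/(a^2y))$, we obtain

$$
E_x\bar Z_1=\frac{1+o(1/a)}y,\qquad E_x\bar Z_1^2=\frac{1+o(1/a)}y .
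$$

Put $R_k=S_k/x-w_k^2$. By (2.16), w.h.p. $Z_i=\bar Z_i$ for all $i\le k_1$. Kolmogorov's inequality, applied to the sums of $\bar Z_i^2$ and of $\bar Z_i-\bar Z_i^2$, now gives

$$
w_{k_0}^2=\frac{1+o_P(1)}{\sqrt a},\qquad\max_{k\le k_1}|w_k^2-k/y|=o_P(a),
$$

$$
\max_{k\le2ay}|R_k|=O_P(\sqrt a),\qquad\max_{k\le k_1}|R_k|=O_P(a).
$$

When $V_k>0$, the inequality $\xi_k\ge u$ is equivalent to $R_k\ge w_k(u-w_k)$. W.h.p., the following hold for all $k\in[k_0,k_1]$.

- If $w_k\le\sqrt a$, then $k\le2ay$ and $w_k(u-w_k)\ge a^{3/4}/4$, so $\xi_k<u$.
- If $\sqrt a\le w_k\le a-\sqrt a$, then $w_k(u-w_k)\ge a^{3/2}/2$, so $\xi_k<u$.
- If $w_k\ge a+\sqrt a/2$, then $w_k(u-w_k)\le-a^{3/2}/3$, so $\xi_k\ge u$.

Moreover, $w_{k_1}/a\to\sqrt2$ in probability, and w.h.p. the increments of $w_k$ up to time $k_1$ are at most one. Hence $\sigma'=\min\{k>k_0:\xi_k\ge u\}$ satisfies, w.h.p., $\sigma'\le k_1$ and $x\in I_{\sigma'}$. Then $\sigma'=(1+o_P(1))a^2y$, so $G_{\sigma'}$ holds w.h.p.

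The overshoot satisfies $0\le S_{\sigma'}-uV_{\sigma'}\le X_{\sigma'}$ w.h.p. By (2.16), this gives $\xi_{\sigma'}=u+o_P(1/a)$. Also by (2.16), $\Psi_{\sigma'}(x/2)=o_P(1)$. Thus (2.11) yields $\bar\Lambda_{\sigma'}/h=1+o_P(1)$.

If $\sigma>k_0$, then $\sigma=\sigma'$. If $\sigma\le k_0$, then w.h.p. $w_\sigma\le1$, and so $x\notin I_\sigma$. The integrand defining $\chi(x)$ therefore equals $I\{\sigma>k_0\}+o_P(1)$. It is bounded by (2.12), so (2.15) gives (2.14). $\square$

We now return to the two-sample statistic. For $k\le n/2$, put

$$
V_k'=(V_n^2-V_k^2)^{1/2},\qquad\zeta_k=\frac{S_n-S_k}{V_k'},\qquad r_k=\frac{V_k'/(n-k)}{V_k/k}.
$$

Lemma 2.3(i), applied to the reversed sample, gives $\max_{k\le n/2}|\zeta_k|=O_P(1)$. It also gives $\max_{K\le k\le n}|\xi_k|=O_P(a)$. We have the identities

$$
D_k=\frac{V_k^2}{k^2}\,\frac{k-\xi_k^2}{k-1},\qquad D_k'=\frac{V_k'^2}{(n-k)^2}\,\frac{n-k-\zeta_k^2}{n-k-1}.
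$$

Since $a^4/K\to0$, it follows that, uniformly in $K\le k\le n/2$,

$$
T_{k,n}=\frac{\xi_k-r_k\zeta_k}{\sqrt{1+r_k^2}}+o_P(1/a). \tag{2.17}
$$

For smaller $k$ we use $|T_{k,n}|\le|\tau_k|+|\tau_k'|$, where $\tau_k=S_k/(k\sqrt{D_k})$ and $\tau_k'$ are the Student statistics of the two subsamples. By Lemma 2.3(i), $\max_{k\le n/2}|\tau_k'|=O_P(1)$, and almost surely $|\tau_k|\le32a(k)$ for all large $k$. Every $\tau_k$ is finite unless $X_1=X_2\ne0$. As $a(K)\sim a/100$, we get

$$
P\Big(\max_{2\le k<K}T_{k,n}>a/2,\ \{X_1=X_2\ne0\}^c\Big)\to0. \tag{2.18}
$$

If the maximum starts at $h_n\to\infty$, the exceptional event is not needed. This accounts for the last assertion of Remark 1.

Let

$$
n_1=\lfloor n/\log n\rfloor,\qquad W=V_{n_1}'/n,\qquad J_W=\{x>0:xQ(x)\ge a^2W\}.
$$

The variable $W$ is independent of $X_1,\dots,X_{n_1}$. We may therefore condition on $W$ and apply Lemma 2.4, for $k\le n_1$, to sets that depend on $W$.

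By exchangeability, $E(V_{n_1}^2/V_n^2)\le n_1/n$. Thus $V_k'/(n-k)=(1+o_P(1))W$ uniformly in $k\le n_1$. Combined with (2.8), this shows that w.h.p.

$$
c\,\frac{a^2W}{xQ(x)}\le ar_k\le C\,\frac{a^2W}{xQ(x)} \tag{2.19}
$$

whenever $K\le k\le n_1$, $G_k$ holds and $x\in I_k$.

**Lemma 2.6.** *Fix $t\in\mathbb R$ and $\epsilon>0$. W.h.p., the following hold for all $K\le k\le n/2$.*

*(i) If $T_{k,n}>u(t)$, then $k\le n_1$, $\xi_k\ge u(t-\epsilon)$ and $I_k\subset J_W$.*

*(ii) If $k\le n_1$, $\xi_k\ge u(t+\epsilon)$ and $I_k\cap J_W\ne\emptyset$, then $T_{k,n}>u(t)$.*

**Proof.** It suffices to work on the event $\max_{k\le n/2}|\zeta_k|\le M$, for each fixed $M$. Put $t'=t-\epsilon-M^2$ and $A=\log a$. We first show that w.h.p. every $k\in[K,n/2]$ with $\xi_k\ge u(t')$ satisfies

$$
k\le n_1,\qquad\xi_k<u(t)+A/a,\qquad ar_k\notin[1/A,A]. \tag{2.20}
$$

By Lemma 2.3(ii), we may assume that $G_k$ holds.

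If $k>n_1$, then $I_k\subset[B(n/\log^2n),\infty)$ by (2.8). This set has $\nu_n$-measure $o(1)$ by (2.9), so Lemma 2.4 gives the first property. The second follows from Lemma 2.4 with $J=(0,\infty)$, because $u(t)+A/a$ eventually exceeds $u(t'')$ for every fixed $t''$.

If $k\le n_1$ and the third property fails, then (2.19) gives $I_k\subset J'$, where

$$
J'=\{x:z/A^2\le xQ(x)\le zA^2\},\qquad z=a^2W .
$$

We check that $\nu_n(J')\to0$ uniformly in $z>0$. Only points with $\Delta(x)\le1/a$ matter. For such a point and $1\le v\le\sqrt a$,

$$
v^2Q(vx)\le Q(x)+v^2P(|X|>x)\le2Q(x).
$$

Hence $vxQ(vx)\le2xQ(x)/v$, and $x\in J'$ implies $vx\notin J'$ for $2A^4<v\le\sqrt a$. So the set $\{\log x:x\in J',\ \Delta(x)\le1/a\}$ meets every interval of length $\frac12\log a$ in a set of diameter at most $\log(2A^4)$. By (2.6),

$$
\nu_n(J')=O(\log A/\log a)+o(1)\to0 .
$$

Lemma 2.4 now completes the proof of (2.20).

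Suppose that $T_{k,n}>u(t)$, and let $u'=u(t-\epsilon/2)$. By (2.17), w.h.p.

$$
\xi_k\ge g(r_k),\qquad g(r):=u'\sqrt{1+r^2}-Mr .
$$

The minimum of $g$ is $\sqrt{u'^2-M^2}\ge u(t')$, so (2.20) applies. The function $g$ increases for $r\ge2M/a$, and

$$
g(A/a)=u'+(1+o(1))A^2/(2a)>u(t)+A/a .
$$

Thus (2.20) rules out $ar_k>A$, and it leaves only $ar_k<1/A$. Now (2.19) gives $I_k\subset J_W$, and (2.17) gives $T_{k,n}=\xi_k+o_P(1/a)$ uniformly over such $k$. This proves (i).

Under the assumptions of (ii), (2.19) gives $ar_k\le C$. By (2.20), $ar_k<1/A$. Again $T_{k,n}=\xi_k+o_P(1/a)$, and (ii) follows. $\square$

**Proof of Theorem 1.3.** As noted above, (2.6) is available in both directions of the proof. Let

$$
\mathcal E_n(t)=\Big\{\max_{K\le k\le n/2}T_{k,n}>u(t)\Big\},
$$

and let $\mathcal E_n'(t)$ be the same event for the sample $-X_n,\dots,-X_1$. This transformation turns $T_{k,n}$ into $T_{n-k,n}$. It preserves (1.4), the functions $Q$ and $\Delta$, and the law of $W$. By (2.18), outside

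$$
\{X_1=X_2\ne0\}\cup\{X_{n-1}=X_n\ne0\}
$$

and an event of probability $o(1)$, we have

$$
\{M_n>u(t)\}=\mathcal E_n(t)\cup\mathcal E_n'(t). \tag{2.21}
$$

*Sufficiency.* Assume (1.5), and that there is no atom outside $\{0\}$. For each integer $M\ge1$, (2.3) gives $P(W>M\rho(Mn))\le1/M$. Condition (1.5), at sample size $Mn$, gives $a^2\rho(Mn)/\rho(n^s)\to0$ in measure. Since $xQ(x)=\rho(n^s)$ at $x=B(n^s)$, (2.9) yields $E\nu_n(J_W^c)\to0$.

By Lemma 2.4, w.h.p. no $k\in[K,n_1]$ has both $\xi_k\ge u(t+\epsilon)$ and $I_k\subset J_W^c$. Put $\Xi_n=\max_{K\le k\le n_1}\xi_k$. Lemma 2.6 shows that, up to events of probability $o(1)$,

$$
\{\Xi_n\ge u(t+\epsilon)\}\subset\mathcal E_n(t)\subset\{\Xi_n\ge u(t-\epsilon)\}.
$$

By Lemmas 2.3(ii) and 2.4, together with (2.8) and (2.9), the range $n^\alpha<k\le n_1$ contributes at most $\frac12e^{-t}(1-\alpha)+o(1)$ to $P(\Xi_n\ge u(t))$. Letting $\alpha\uparrow1$ in Lemma 2.5, we get

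$$
P(\Xi_n<u(t))\to\exp(-e^{-t}/2).
$$

The corresponding maximum for $-X_n,\dots,-X_1$ has the same limit and is independent of $\Xi_n$. Letting $\epsilon\downarrow0$ and using (2.21), we obtain (1.2).

*Necessity of the condition on atoms.* Assume (1.2). Let $q=P(X_1\ne X_2)^2>0$, and choose $t$ with $\exp(-e^{-t})<q/2$. By (2.21), for large $n$ one of $\mathcal E_n(t)$ and $\mathcal E_n'(t)$ has probability at least $q/4$. Lemmas 2.6(i) and 2.3(ii), together with (2.8), then imply

$$
P\Big(a^2W\le\max_{y_0\le y\le n/a}\rho(y)\Big)\ge q/5. \tag{2.22}
$$

Suppose that $\rho$ is unbounded on $[y_0,\infty)$. Choose $y_j\to\infty$ with $\rho(y_j)=\max_{y_0\le y\le y_j}\rho(y)$, and put $n=\lceil My_j\rceil$ with $M$ fixed. For large $j$, the event in (2.22) implies $V_{n_1}'\le(n/a^2)\rho(y_j)\le B(y_j)$. By (2.3), this has probability at most $e^{1-M/3}$, which is a contradiction when $M$ is large. Hence $\rho$ is bounded, and $P(W\le C/a^2)\ge q/5$ for large $n$.

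Now suppose that $P(X=z)>0$ for some $z\ne0$. Using the transformation above, we may take $z>0$. The event $\{X_1=X_2=z\}$ is independent of $W$, and on it

$$
T_{2,n}=\frac z{\sqrt{D_2'}}-\tau_2'=(1+o_P(1))\frac zW+O_P(1).
$$

So $M_n\ge ca^2$ with probability bounded away from zero. This contradicts (1.2).

*Necessity of (1.5).* The two events excluded in (2.21) are now null. Lemmas 2.4 and 2.6(i), with $\epsilon\downarrow0$, give

$$
1-\exp(-e^{-t})\le e^{-t}\liminf_{n\to\infty}E\nu_n(J_W).
$$

Multiply by $e^t$ and let $t\to\infty$. By (2.9),

$$
\int_0^1e^{-\gamma a^2\delta(n^s)}\,P\big(a^2W\le\rho(n^s)\big)\,ds\to1 .
$$

Both factors of the integrand must tend to one in measure. For the first factor, this says that $(L_2n)\delta(n^s)\to0$ in measure.

For the second factor, suppose that $\rho(n^s)<\rho(n)L_2n=a^2\rho(n)/2$. Then, by (2.3),

$$
P\big(a^2W\le\rho(n^s)\big)\le P\big(V_{n_1}'\le B(n)/2\big)\le e^{-1/4}+o(1).
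$$

The set of such $s$ must therefore have measure tending to zero, which is (2.4). Lemma 2.2 now gives (1.5). $\square$

**Proof of Theorem 1.2.** Part (b) follows from Lemma 2.1. In case (a), Theorem 1.3 gives (1.5), and hence (2.4). Apply Lemma 2.2 and the inequality $P(|X|>x)\le Q(x)$. The resulting bound is unaffected by a shift of $X$. $\square$

**Proof of Theorem 1.1.** Choose a non-decreasing, unbounded, 1-Lipschitz function $g\ge1$ that grows so slowly that $\beta(y)=g(L_3y)$ satisfies $3\beta(x^2)^2\le\omega(x)$ for large $x$. Put

$$
f(y)=\beta(y)^2L_2y\,L_3y .
$$

Starting from a large $y_1$, define

$$
q_j=(L_2y_j)^{\beta(y_j)},\qquad y_{j+1}=q_jy_j,\qquad x_j=y_je^{-f(y_j)} .
$$

Let $X$ be $N(0,x_j^2)$ with probability $p/y_j$, $j\ge1$, where $p$ is the normalizing constant. This law is symmetric and has no atoms. By Theorem 1.3, relation (1.2) will follow from (1.5).

We have $\beta(y)=O(L_3y)$ and $\log q_j=O((L_3y_j)^2)$. Hence $L_2y$ varies by $O((L_3y_j)^2/\log y_j)$ on $[y_{j-1},y_{j+2}]$. On this interval both $f(y)$ and $\beta(y)L_3y$ therefore vary by $o(1)$. In particular, $x_{j+1}/x_j\sim q_j\to\infty$.

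For a standard normal $Z$ and $d=2,4$, we have $E(|vZ|^d\wedge1)\asymp v^d\wedge1$ uniformly in $v>0$. The sequence $x_j^d/y_j$ eventually increases at least geometrically, and $1/y_j$ decreases at least geometrically. Thus

$$
E(|X/x|^d\wedge1)\asymp\frac1{y_j}\Big(\frac{x_j}x\Big)^d+\frac1{y_{j+1}},\qquad x_j\le x\le x_{j+1}. \tag{2.23}
$$

In particular, $Q(x_j)\asymp1/y_j$.

We first treat the second term of (1.5). For large $j$ and $y_j\le y\le y_{j+1}$, we have $x_{j-1}\le B(y)\le x_{j+2}$. Hence

$$
\log\rho(y)=-f(y)+O(\beta(y)L_3y).
$$

For fixed $s\in(0,1)$, monotonicity gives $f(n)-f(n^s)\ge\beta(n)^2L_3n\,\log(1/s)$. Consequently,

$$
\log\frac{(L_2n)\rho(n)}{\rho(n^s)}\le L_3n\,\big\{1+C\beta(n)-\beta(n)^2\log(1/s)\big\}\to-\infty .
$$

For the first term, let $\lambda_j=(L_2y_j)^2$, and suppose that $y_j\lambda_j\le y\le y_{j+1}/\lambda_j$ with $j$ large. Then $x_j\le B(y)\le x_{j+1}$. By (2.23) with $d=2$, we have $(x_j/B(y))^2\le Cy_j/y$. By (2.23) with $d=4$,

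$$
\delta(y)\le C\Big(\frac{y_j}y+\frac y{y_{j+1}}\Big)\le\frac{2C}{(L_2y_j)^2}.
$$

The omitted values of $\log y$ occupy the fraction $2\log\lambda_j/\log q_j=4/\beta(y_j)$ of $[\log y_j,\log y_{j+1}]$. This fraction tends to zero, and $\log y_{j+1}\sim\log y_j$. Therefore $(L_2n)\delta(n^s)\to0$ in measure, and (1.5) holds.

It remains to bound the tail. For large $j$ and $x_j\le x\le x_{j+1}$, we have $y_j\le x^2$, and

$$
P(|X|>x)\ge\frac c{y_{j+1}}=\frac{c\,e^{-f(y_j)}}{q_jx_j}\ge x^{-1}e^{-2f(x^2)}\ge x^{-1}\exp\{-\omega(x)L_2x\,L_3x\}.
$$

This is the asserted bound. $\square$

**Proof of Corollary 1.1.** Let

$$
R(x)=E(|X/x|^3\wedge|X/x|)=x^{-2}\int_0^\infty\min(z/x,\,x/z)\,dl(z).
$$

We claim that $R(x)=o(Q(x)/L_2x)$ under either assumption.

In the first case, $(L_2x)\min(z/x,x/z)$ is at most $CL_2z$, and it tends to zero for each $z$. The claim follows by dominated convergence, since $x^2Q(x)\to EX^2>0$.

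In the second case, $dl(z)=\varepsilon(z)l(z)\,dz/z$ for large $z$, and $l(z)/L_2z$ is slowly varying. Karamata's theorem gives $x^2R(x)=o(l(x)/L_2x)$. The claim follows because $l(x)\le x^2Q(x)$.

Since $EX=0$, we have $|m(x)|\le R(x)$, which proves (1.4). Also $\Delta(x)\le R(x)/Q(x)$, so $\delta(y)=o(1/L_2y)$ by (2.1). Then (2.2) gives $\rho(y)=y^{-1/2+o(1)}$. Thus (1.5) holds, and Theorem 1.3 applies.

Finally, let $X$ be symmetric with $\varepsilon(z)\sim c_0/L_2z$. Then $Q(x)\sim l(x)/x^2$, and

$$
\Delta(x)\ge\frac1{x^4Q(x)}\int_{x/2}^xz^2\,dl(z)\ge\frac c{L_2x}.
$$

Here $B(y)=y^{1/2+o(1)}$, so $\liminf_n(L_2n)\delta(n^s)\ge c$ for every $s\in(0,1)$. Hence (1.5) fails, and by Theorem 1.3 so does (1.2). $\square$
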